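# Convergence Time of α-Expansion on Stable Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The α-expansion algorithm returns the exact MAP solution of every (1,2)-stable Ferromagnetic Potts model (Lang, Sontag and Vijayaraghavan, 2018). We determine how much stability it needs to get there quickly. When the $k$ labels are visited in a fixed order, the threshold is $(1+o(1))\,k/\ln 4$. Above it, the energy gap shrinks geometrically. Below it, the algorithm can need exponentially many sweeps, although a random label order is fast at every stability factor above 2. We also show that two sweeps give a $(k/2+1)$-approximation on every instance. For even $k\ge4$, no subexponential number of further sweeps improves this worst-case ratio.

## 1 INTRODUCTION

Guarantees for local search usually describe the point where the search stops. In practice the search is run for a few passes, and its speed matters as much as its destination. A prominent example is MAP inference in a Ferromagnetic Potts Model, also called Uniform Metric Labeling. Given a graph $(V,E)$, labels $L=\{1,\dots,k\}$, and nonnegative node costs $c$ and edge weights $w$, the task is to find a labeling $f:V\to L$ minimizing

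$$Q(f)=\sum_{u\in V}c(u,f(u))+\sum_{(u,v)\in E}w(u,v)\,[f(u)\ne f(v)].\tag{1}$$

The α-expansion algorithm of Boykov, Veksler and Zabih (2001) sweeps repeatedly through the labels and solves one minimum cut problem for each. Its output is a 2-approximation, and on vision problems it usually stops within a handful of sweeps. To account for the quality of that output, Lang, Sontag and Vijayaraghavan (2018) used the following version of the stability notion of Bilu and Linial (2012).

**Definition 1 ($(\beta,\gamma)$-stable).** An instance with optimal labeling $g$ is $(\beta,\gamma)$-stable if $g$ is the unique minimizer of (1) for all edge weights $w'$ with $w/\beta\le w'\le\gamma w$. Node costs are not perturbed.

They proved that on a $(1,2)$-stable instance, α-expansion can stop only at $g$. Their running-time bound, however, assumes polynomially bounded costs and makes no use of stability. This suggests a question.

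**Question 1.** *How stable must an instance be for α-expansion to reach the MAP solution quickly? What does the algorithm guarantee if it is stopped early?*

**Our Results.** Let
$$\gamma_k=\frac1{1-4^{-1/k}}\le\frac{k}{\ln4}+1 .$$
Our main result locates the threshold for fast convergence up to a lower-order term (Theorems 1 and 3(a)).

**Informal Theorem.** *On $(1,\gamma)$-stable integer instances with $\gamma\ge(1+\varepsilon)\gamma_k$ and total edge weight $W$, α-expansion finds the MAP solution in $O_\varepsilon(\log kW)$ sweeps. For $\gamma=k/\ln4-7\sqrt k$, it can need $2^{n}$ sweeps on instances with $O(n)$ nodes and $O(n)$-bit coefficients.*

The same ideas give the approximation ratio under early stopping (Theorems 2 and 3(b)).

**Informal Theorem.** *After two sweeps from any initial labeling, α-expansion is within a factor $k/2+1$ of optimal. For even $k\ge4$ and any smaller factor, it can stay above that factor for exponentially many sweeps, even from a constant labeling.*

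So α-expansion with a fixed label order is not a polynomial-time constant-factor approximation algorithm. Already with four labels, it can take exponential time on a $(2,2)$-stable instance, which has no spurious local minimum and whose LP relaxation is tight. Drawing labels at random removes the problem (Proposition 1).

## 2 RELATED WORK

Stable instances of cut problems were studied by Bilu and Linial (2012), Makarychev, Makarychev and Vijayaraghavan (2014), and Angelidakis, Makarychev and Makarychev (2017). The closest work is that of Lang et al. (2018), who also showed that the local LP relaxation is tight on $(2,1)$-stable instances. Lang et al. (2021) later proved that every expansion local minimum is optimal for some $(1,2)$-perturbation. Both papers describe where α-expansion stops. The running-time bound used in the first, due to Veksler (1999), is pseudo-polynomial.

Fast convergence is known for modified local search. Gupta and Tardos (2000) choose moves at random, and Orlin, Punnen and Schulz (2004) rescale the objective so that every move makes substantial progress. Proposition 1 is an argument of the first kind, and we include it only for comparison. Batra and Kohli (2011) observed experimentally that an adaptive label order speeds up α-expansion. We know of no earlier analysis of the fixed order on stable instances.

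Our lower bounds borrow two ideas. The first is cycling at nonoptimal points, as in Powell's (1973) examples for coordinate descent. For that method, Sun and Ye (2021) proved a polynomial gap between cyclic and random orders on convex quadratics. The second is the recursion "run, reset, run again", familiar from exponential lower bounds for single-variable local search (see, e.g., Monien and Tscheuschner, 2010; Kaznatcheev and Volgering, 2026). A long run alone does not answer Question 1, since the instance may be unstable and the run may consist of negligible improvements near the optimum. We use a long run as a clock that drives a much heavier, stable instance around a cycle far from its optimum.

## 3 BACKGROUND

### 3.1 α-expansion

A labeling $f'$ is an *$\alpha$-expansion* of $f$ if $f'(u)\in\{f(u),\alpha\}$ for all $u$. It is *optimal* if it minimizes $Q$ among these labelings.

We read labels modulo $k$. The algorithm starts at any labeling $f_0$. At *step* $t=1,2,\dots$ it computes an optimal $t$-expansion of $f_{t-1}$ and accepts it if it strictly lowers $Q$. Either way, $f_t$ is an optimal $t$-expansion of $f_{t-1}$. A *sweep* consists of $k$ steps. The algorithm stops after a sweep with no change, and we regard $f_t$ as constant from then on. All our results hold for every way of breaking ties between optimal expansions.

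### 3.2 Stability

Fix an optimal labeling $g$, and let $E_g$ be the set of edges it cuts. Call $P_i=g^{-1}(i)$ the *region* of label $i$, and put $P_I=\bigcup_{i\in I}P_i$. Let $Q_I$ be the objective of the subinstance induced on $P_I$. Define the excess energies
$$\Delta_I(f)=Q_I(f)-Q_I(g),\qquad \Delta_i=\Delta_{\{i\}},\qquad \Delta(f)=\Delta_L(f)=Q(f)-Q(g).$$
For $i\ne j$, let $U_{ij}(f)$ be the weight of the edges between $P_i$ and $P_j$ that $f$ does not cut. Let $U=\sum_{i<j}U_{ij}$. Then

$$\Delta_I(f)=\sum_{i\in I}\Delta_i(f)-\sum_{i<j\text{ in }I}U_{ij}(f).\tag{2}$$

**Lemma 1.** *An instance is $(1,\gamma)$-stable if and only if $\Delta(h)>(\gamma-1)U(h)$ for all $h\neq g$. In that case, for every labeling $f$ and all $\mu_i\ge0$,*

$$\sum_i\mu_i\Delta_i(f)\ \ge\ \gamma\sum_{i<j}\min(\mu_i,\mu_j)\,U_{ij}(f).\tag{3}$$

*Proof.* As Lang et al. (2018) observed, the advantage of $g$ over $h$ is smallest when the weights in $E_g$ are multiplied by $\gamma$ and the others are unchanged. It then equals $\Delta(h)-(\gamma-1)U(h)$. This proves the first claim.

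By (2), stability gives $\sum_i\Delta_i(h)\ge\gamma U(h)$ for all $h$. Taking $h=f$ on $P_I$ and $h=g$ elsewhere proves (3) when $\mu$ is the indicator of $I$. For general $\mu$, integrate over the level sets $I=\{i:\mu_i>\tau\}$. ∎

For $\gamma\ge2$, Lemma 1 and (2) also give

$$0\le\Delta_I(f)\le\sum_{i\in L}\Delta_i(f)=\Delta(f)+U(f)\le2\Delta(f).\tag{4}$$

### 3.3 Random Label Orders

**Proposition 1.** *Suppose each step expands an independent, uniformly random label. On a $(1,\gamma)$-stable instance with $\gamma>2$,*
$$\mathbb E\,\Delta(f_t)\le\Big(1-\frac{\gamma-2}{(\gamma-1)k}\Big)^t\Delta(f_0).$$

*Proof.* We use the comparison move of Boykov et al. (2001). Giving label $\alpha$ to all of $P_\alpha$ lowers $Q(f)$ by at least $\Delta_\alpha(f)-\sum_{j\ne\alpha}U_{\alpha j}(f)$. These $k$ quantities sum to $\Delta(f)-U(f)$, which is at least $\frac{\gamma-2}{\gamma-1}\Delta(f)$ by Lemma 1. ∎

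If each sweep uses a fresh random permutation, its first label is uniform, so the same bound holds with $t$ counting sweeps.

## 4 FAST CONVERGENCE AND $(1,\gamma)$-STABLE INSTANCES

In this section we prove geometric convergence for $\gamma>\gamma_k$. The argument of Proposition 1 fails for a fixed order because excess energy can leave a region just before its label is expanded. We first show that energy passes between regions only through edges that the current labeling leaves uncut. Stability bounds the weight of those edges by the energy at their ends. A potential function then shows that the energy cannot move fast enough to survive.

**Lemma 2 (Energy Flux).** *Let $f'$ be an optimal $\alpha$-expansion of $f$. Let $\alpha\notin I$ and $J=I\cup\{\alpha\}$. On any instance,*
$$\Delta_J(f')\le\Delta_I(f)+\sum_{i\in J,\ j\notin J}U_{ij}(f').$$

*Proof.* Let $h$ equal $f$ on $P_I$, $\alpha$ on $P_\alpha$, and $f'$ elsewhere. Then $h$ is an $\alpha$-expansion of $f$, and it agrees with $f'$ outside $P_J$. An edge leaving $P_J$ can cost more under $h$ than under $f'$ only if $f'$ does not cut it. Hence
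$$0\le Q(h)-Q(f')\le\Delta_J(h)-\Delta_J(f')+\sum_{i\in J,\,j\notin J}U_{ij}(f').$$
Finally, $\Delta_J(h)\le\Delta_I(f)$, because $h=g$ on $P_\alpha$ and $g$ cuts every edge between $P_I$ and $P_\alpha$. ∎

The potential uses the following coefficients.

**Lemma 3.** *Let $\rho=4^{-1/k}$ and $\mu_j=\rho^{\min(j,\,k-1-j)}$ for $0\le j<k$. Then $\frac12\le\mu_j\le1$, and for all $i<l$,*
$$\mu_i+\dots+\mu_l\le\gamma_k\min(\mu_i,\mu_l).$$

*Proof.* The first claim holds because $\rho^{k/2}=\frac12$. By the AM–GM inequality,
$$\sum_j\mu_j=\gamma_k\big(2-\rho^{\lfloor k/2\rfloor}-\rho^{\lceil k/2\rceil}\big)\le\gamma_k.$$
So for $i\le(k-1)/2$ we have $\sum_{j\ge i}\mu_j\le\gamma_k-\gamma_k(1-\rho^i)=\gamma_k\mu_i$. For larger $i$, the sum is at most the one starting at $k-1-i$, and $\mu_{k-1-i}=\mu_i$, so the same bound holds. By symmetry, $\sum_{j\le l}\mu_j\le\gamma_k\mu_l$. ∎

**Theorem 1.** *Let $k\ge2$, $\gamma>\gamma_k$ and $\delta=1-\gamma_k/\gamma$. On a $(1,\gamma)$-stable instance, every $\lceil8/\delta\rceil$ sweeps of α-expansion at least halve $\Delta$. If the coefficients are integers and the total edge weight is $W\ge1$, the algorithm reaches $g$ from any initial labeling within $1+\lceil8/\delta\rceil\lceil\log_2(kW)\rceil$ sweeps.*

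*Proof.* At time $t$, say that label $t-j$ has *age* $j$, for $0\le j<k$. For $0\le j\le k$, let $F_t(j)=\Delta_I(f_t)$, where $I$ is the set of labels of age less than $j$. Define
$$\Psi_t=\sum_{j=0}^{k-1}\mu_jF_t(j).$$
Since $\gamma_k\ge2$, (4) gives $0\le\Psi_t\le2k\Delta(f_t)$.

Fix $t\ge1$, and index the quantities $\Delta_j=\Delta_j(f_t)$ and $U_{il}=U_{il}(f_t)$ by age. For each $0\le j<k$, identity (2) and Lemma 2 give
$$F_t(j+1)=F_t(j)+\Delta_j-\sum_{i:\,i<j}U_{ij},\qquad F_t(j+1)\le F_{t-1}(j)+\sum_{i,l:\ i\le j<l}U_{il}.$$
Eliminate $F_t(j+1)$, multiply by $\mu_j$, and sum over $j$:
$$\Psi_t-\Psi_{t-1}\le-\sum_j\mu_j\Delta_j+\sum_{i<l}(\mu_i+\dots+\mu_l)\,U_{il}.$$
By Lemma 3 and (3), the last sum is at most $(\gamma_k/\gamma)\sum_j\mu_j\Delta_j$. Using $\mu_j\ge\frac12$ and (4), we get
$$\Psi_t-\Psi_{t-1}\le-\delta\sum_j\mu_j\Delta_j\le-\frac\delta2\,\Delta(f_t).$$
The gap $\Delta(f_t)$ never increases, so summing over $N$ steps gives
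$$\frac{N\delta}2\,\Delta(f_{t+N})\le\Psi_t\le2k\Delta(f_t).$$
Taking $N=k\lceil8/\delta\rceil$ proves the first claim.

For the second, apply Lemma 2 with $J=\{1,\dots,t\}$ at steps $t=1,\dots,k$. Each flux term is at most $W$ and the last is zero, so $\Delta(f_k)\le(k-1)W$. After $\lceil\log_2(kW)\rceil$ halvings, $\Delta$ is below 1 and hence zero. By uniqueness of the optimum, the labeling is then $g$. ∎

## 5 EARLY STOPPING AND ARBITRARY INSTANCES

Lemma 2 does not assume stability, so it also bounds the energy after one or two sweeps on any instance.

**Theorem 2.** *On every instance and from every initial labeling,*
$$Q(f_k)\le Q(g)+\sum_{(u,v)\in E}w(u,v)\,|g(u)-g(v)|,$$
$$Q(f_{2k})\le Q(g)+\frac k2\,w(E_g)\le\Big(\frac k2+1\Big)Q(g).$$

*Proof.* Fix $0\le\tau<k$. Apply Lemma 2 with $J=\{\tau+1,\dots,t\}$ at steps $t=\tau+1,\dots,\tau+k$, and add the inequalities. An edge between $P_i$ and $P_j$ contributes only while $J$ contains exactly one of $i$ and $j$. Therefore
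$$\Delta(f_{\tau+k})\le\sum_{e\in E_g}w(e)\,d_\tau(e),$$
where $d_\tau(e)$ is the distance between the two $g$-labels of $e$ in the list $\tau+1,\dots,\tau+k$. The case $\tau=0$ is the first claim.

If $d_0(e)=d$, then $d_\tau(e)=d$ for $k-d$ values of $\tau$, and $d_\tau(e)=k-d$ for the other $d$ values. The average is $2d(k-d)/k\le k/2$. Since $\Delta(f_{2k})\le\Delta(f_{\tau+k})$ for each $\tau$, averaging proves the second claim. ∎

The first bound is relevant to stereo vision, where labels are disparities visited in increasing order. If neighboring regions of $g$ have consecutive disparities, one sweep already gives a 2-approximation.

## 6 COUNTEREXAMPLES

We now show that Theorem 1 is asymptotically tight, and that the ratio $k/2+1$ is exact for even $k\ge4$.

**Theorem 3.** *For every $n\ge1$ there are instances as follows, with integer coefficients of size $2^{O(n)}$. The constant in this exponent may depend on $k$, $\beta$ and $\gamma$.*

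*(a) For $k\ge100$ and $\gamma=k/\ln4-7\sqrt k$, there is a $(1,\gamma)$-stable instance with $5n+O(\sqrt k)$ nodes, and an initial labeling, such that $f_t$ is not optimal for any $t<2^nk$.*

*(b) For $k\ge4$, $\beta\ge1$ and $1\le\gamma<\lfloor k/2\rfloor+1$, there is a $(\beta,\gamma)$-stable instance with $5n+5$ nodes, and a constant initial labeling, such that $Q(f_t)>\gamma\min Q$ for all $t<2^nk$.*

The proof starts from a small stable instance on which α-expansion would cycle forever if it accepted ties. We then attach a clock that breaks those ties for $2^n$ sweeps.

From here on we write $0$ for label $k$, the last label of a sweep. In formulas, the name of a node stands for its label. We may forbid a label at a node. Let $\|Q\|$ be the sum of all edge weights and of each node's largest allowed cost. At the end of a construction, forbidden labels receive an integer cost above $\gamma\|Q\|$. This affects neither stability nor any run that starts from allowed labels.

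**Definition 2 (Orbit).** An *orbit* is a sequence of labelings with $o_{t+k}=o_t$ such that, for each $t\ge1$:

1. $o_t$ is an optimal $t$-expansion of $o_{t-1}$;
2. every node labeled $t$ by some optimal $t$-expansion of $o_{t-1}$ is labeled $t$ by $o_t$.

The energy is constant along an orbit, since it is periodic and nonincreasing.

**Lemma 4 (Clock).** *For $k\ge3$ and $n\ge0$ there is an integer instance $C_n$ with $5n+2$ nodes, $\|C_n\|\le800^n(k+1)$, and a node $z$ with the following property. Starting from the constant labeling $0$, the optimal expansion at each step $1\le t<2^nk$ is unique and gives $z$ the label $t$.*

The appendix proves Lemma 4. The clock need not be stable. We therefore add a switch that is inactive along the orbit but pins every clock node at the optimum.

**Lemma 5.** *Let $Q_0$ be a $(\beta,\gamma)$-stable integer instance on nodes $V_0$, with $k\ge3$, optimum $g$ and an orbit $(o_t)$. Suppose some node $p$ has $g(p)=a\ne0$ and $o_t(p)\ne a$ for all $t$. Fix $\varepsilon>0$. For every $n\ge1$ there is a $(\beta,\gamma)$-stable instance $Q$ with $|V_0|+5n+3$ nodes and integer coefficients of size $2^{O(n)}$ with the following property. If $f_0$ equals $o_0$ on $V_0$ and $0$ elsewhere, then for all $t<2^nk$ the labeling $f_t$ is not optimal, and*
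$$\frac{Q(f_t)}{\min Q}\ge\frac{Q_0(o_0)}{Q_0(g)+\varepsilon}.$$

*Proof.* Allow the forbidden labels of $C_n$ at cost $\|C_n\|+1$. This does not change its run. Add a switch node $v_0$ with allowed labels $\{0,a\}$, and define
$$G(v)=[v\ne v_0]+[v=0],\qquad \Pi=(|V_0|+1)\,C_n+\sum_{u\in V_0}[u\ne z].$$
If $v_0=0$, then $G(v)=1$ for every label of $v$. If $v_0=a$, then $G(v)=0$ for $v=a$, and $G(v)\ge1$ otherwise. Set
$$Q=M^4Q_0+M^3G(p)+M^2[v_0=a]+M\sum_{v\text{ in }C_n}G(v)+\Pi.$$
To choose $M$, let $K=2^{O(n)}$ be the sum of the norms of the last four terms, without their powers of $M$. By stability and compactness, there is a $\kappa>0$ such that $g$ beats every other labeling by at least $\kappa$ in every perturbation of $Q_0$. Let $M$ be the least integer above $K\max(\beta\gamma,\gamma/\kappa,1/\varepsilon)$.

*Stability.* In any perturbation, the terms after the one with coefficient $M^j$ total at most $\gamma KM^{j-1}$. So the first term forces a minimizer to equal $g$ on $V_0$. The second term is then zero if $v_0=a$ and at least $M^3/\beta$ otherwise, which forces $v_0=a$. In the same way, the fourth term forces every clock node to take label $a$. Thus all perturbations have the same unique minimizer, and
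$$\min Q\le M^4Q_0(g)+KM^3\le M^4(Q_0(g)+\varepsilon).$$

*The run.* We show by induction that for $t<2^nk$, the labeling $f_t$ equals $o_t$ on $V_0$, has $v_0=0$, and agrees with the run of $C_n$ on the clock. Since $M>K$, an optimal expansion minimizes the five terms lexicographically.

The first term restricts $V_0$ to optimal $t$-expansions of $o_{t-1}$. None of these gives $p$ the label $a$, by Definition 2. So $G(p)\ge1$, with equality if $v_0=0$, and the third term then forces $v_0=0$. Now every $G(v)$ is constant, and it remains to minimize $\Pi$. The clock makes its unique optimal move, so $z=t$. Subject to this, $\Pi$ is smallest when as many nodes of $V_0$ as possible have label $t$, which singles out $o_t$.

The optimal expansion is therefore unique. It differs from $f_{t-1}$ at $z$, so it is a strict improvement and is accepted. This completes the induction. Finally, $f_t(p)\ne a$ and $Q(f_t)\ge M^4Q_0(o_0)$. ∎

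It remains to construct the orbits. We begin with the simpler one.

**A two-node orbit: proof of Theorem 3(b).** Suppose first that $k=2d$. Choose a rational $\eta\in(0,1)$ with $d+1-2\eta>\gamma$. Join nodes $u$ and $v$ by an edge of weight 1, and use the following costs, where $2\le j\le d$.

| Label | $1$ | $j$ | $d+1$ | $d+j$ |
|---|---|---|---|---|
| Cost at $u$ | $0$ | $j-\eta$ | forbidden | $d+1-j-\eta$ |
| Cost at $v$ | forbidden | $d+1-j-\eta$ | $0$ | $j-\eta$ |

The labeling $g=(1,d+1)$ costs 1, and it costs at most $\gamma$ in any perturbation. Every other labeling that cuts the edge pays a positive node cost in addition. Every labeling that leaves it uncut costs $d+1-2\eta$. So the instance is $(\beta,\gamma)$-stable for all $\beta$.

Start both nodes at label $2d=0$. Let both stay put at steps $1$ and $d+1$, and let both move at every other step. At steps $1$ and $d+1$, the only available move saves $1-\eta$ and cuts the edge, so it is strictly worse than staying. At any other step, the new label raises the cost of one node by 1 and lowers that of the other by 1. Moving both leaves the energy unchanged, and moving only one changes it by 0 or 2. Hence this is an orbit, and its energy is $d+1-2\eta$.

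Scale to integers and apply Lemma 5 with $p=u$ and small $\varepsilon$. For odd $k$, take $d=\lfloor k/2\rfloor$ and insert, just after label 1, an extra label forbidden at both nodes. ∎

**An orbit near the threshold: proof of Theorem 3(a).** The idea is to move energy as fast as Lemmas 1 and 2 permit. Regions in the first half of their cycle pull energy out of the region about to be expanded. Regions in the second half push energy into the region just expanded. Each does so at a rate proportional to the energy it holds. Its energy therefore doubles over half a sweep and halves over the other half, which explains the constant $2\ln2$.

*Parameters.* Put
$$q=\lceil\sqrt k\rceil,\qquad s=\lceil(q+1)\ln2\rceil,\qquad r=2s+3,\qquad m=\lfloor k/r\rfloor-1.$$
Since $r\le q\ln4+7$ and $k\ge100$,

$$1+(m-1)q\ \ge\ 1+\frac k{\ln4}-\frac{7k}{q(\ln4)^2}-3q\ \ge\ \frac k{\ln 4}-7\sqrt k=\gamma>1.\tag{5}$$

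In particular, $m\ge2$.

For $1\le j\le s$, let $\omega_j=q^{s-j}(q+1)^{j-1}$. Then $\omega_1+\dots+\omega_{j-1}=q\omega_j-q^s$. The total is $\Omega=(q+1)^s-q^s$, and $\Omega\ge q^s>1$ because $(1+1/q)^s\ge2$. Define slopes and levels by
$$(\sigma_0,\dots,\sigma_{r-1})=(\Omega,\ \omega_1,\dots,\omega_s,\ 0,\ -\omega_s,\dots,-\omega_1,\ -\Omega),$$
$$e_j=1+(m-1)(\sigma_0+\dots+\sigma_{j-1})\qquad(0\le j\le r).$$
All levels are at least 1, and $e_0=e_r=1$. Moreover,

$$e_{r-j}=e_j\ge1+(m-1)q\,\omega_j\qquad(1\le j\le s).\tag{6}$$

*Labels.* The indices $i$ and $b$ range over $\mathbb Z_r$. A sweep visits $a_0,B_0,a_1,B_1,\dots,a_{r-1},B_{r-1}$ in that order. Here $a_i$ is a single label, and $B_i$ is a block of labels $(i,1),\dots,(i,m)$. Any remaining labels come last and are forbidden everywhere.

*Nodes.* For each $b$ there is a *main node* $p_b$. It may take label $a_b$ at cost 0. It may also take any label $(i,\ell)$, at cost
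$$e_j+(\ell-1)\sigma_j,\qquad\text{where } j=(i-b)\bmod r.$$
Across block $B_i$, this cost goes linearly from $e_j$ to $e_{j+1}$.

For each $i$ there are two *hubs*, which have zero node costs.

| Hub $v$ | Allowed labels $L_v$ | Linked to $p_{i-j}$ for |
|---|---|---|
| $x_i$ | $B_i\cup\{a_i\}$ | $j=0$ and $s+2\le j\le r-2$ |
| $y_i$ | $B_i\cup\{a_{i+1}\}$ | $1\le j\le s$ and $j=r-1$ |

At each hub, the slopes $\sigma_j$ of the links sum to zero. A link between a hub $v$ and $p=p_{i-j}$ adds the term
$$|\sigma_j|\,[p\in L_v\text{ and }p\ne v]=|\sigma_j|\big([p\ne v]+[p\in L_v]-1\big).$$
Up to an additive constant, this is an edge of weight $|\sigma_j|$ plus a nonnegative node cost. So the sum $\Phi$ of the main-node costs and link terms is, up to a constant, an instance $Q_0$ of (1).

*Stability.* Let $g$ give label $a_b$ to $p_b$, $x_b$ and $y_{b-1}$. Then $\Phi(g)=0$, so $\Delta=\Phi$. Consider any $h\ne g$.

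A main node with $h(p_b)=a_b$ meets no uncut edge of $E_g$. A main node with a label in $B_i$ can agree only with the hubs $x_i$ and $y_i$, and it is linked to at most one of them. If that link lies in $E_g$, its index is $j$ or $r-1-j$ for some $1\le j\le s$, and its weight is $\omega_j$. By (5) and (6), the cost of the node is then at least $1+(\gamma-1)\omega_j$.

Summing over main nodes gives $\Delta(h)\ge1+(\gamma-1)U(h)$ whenever some main node disagrees with $g$. Otherwise $U(h)=0$ and some hub disagrees with $g$. Its link to the main node of its own region then costs $\Omega$. By Lemma 1, the instance is $(1,\gamma)$-stable.

*The orbit.* Initially the main nodes have label $(r-1,m)$, and each pair $x_i,y_i$ has label $(i,m)$. At step $(i,\ell)$, all main nodes and both $x_i$ and $y_i$ move. These are all the nodes that can. At step $a_b$, only $x_b$ moves. This sequence is periodic, and all link terms vanish along it. We check Definition 2 for the three kinds of step.

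- *Step $(i,1)$.* Each main node has the same cost at $(i,1)$ as at $(i-1,m)$. Link terms are nonnegative, so the prescribed move is optimal.

- *Step $(i,\ell)$ with $\ell\ge2$.* Moving $p_{i-j}$ changes its cost by $\sigma_j$. Only the links of $x_i$ and $y_i$ can become nonzero, and each costs $|\sigma_j|$ if exactly one of its ends moves. These links form two disjoint stars that cover all main nodes of nonzero slope. If a hub stays, each of its leaves contributes $0$ or $\sigma_j+|\sigma_j|\ge0$. If it moves, each leaf contributes $\sigma_j$ or $|\sigma_j|$, for a total of at least $\sum\sigma_j=0$. Moving everything changes the energy by zero, so it is optimal.

- *Step $a_b$.* Only $p_b$, $x_b$ and $y_{b-1}$ can move, and the only possible saving is the cost $e_r=1$ of $p_b$. If $y_{b-1}$ moves, its links with $1\le j\le s$ cost $\Omega>1$ in total. If $p_b$ moves without $y_{b-1}$, their link costs $\Omega$. So neither moves in an optimal expansion. Moving $x_b$ is free.

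Along this orbit, $p_0$ never takes its optimal label $a_0=1$. Lemma 5 with $p=p_0$ completes the proof. ∎

Shuffling the labels once before the run does not help. Take the disjoint union of the $k!$ relabeled copies of either instance, each with its own initial labeling. The union is equally stable, and every fixed order is slow on one of its components.

## 7 CONCLUSION

Stability 2 makes α-expansion correct, but with a fixed label order it takes stability about $k/\ln4$ to make it fast. Below that threshold, excess energy can circulate among the regions of the MAP solution and stay ahead of the label being expanded. The same mechanism raises the approximation ratio attainable in polynomial time from 2 to $k/2+1$ for even $k\ge4$. A random label order prevents this at essentially no cost.

Our bounds leave a gap of $O(\sqrt k)$ in the threshold. Our slow instances also have high-degree nodes and widely varying weights, and it would be interesting to find the threshold on the grid graphs used in vision.

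## A Supplementary Material

### A.1 Proof of Lemma 4

We use induction on $n$ and maintain one more property. The instance $C_n$ has a *signal node* $D$, with allowed labels $\{0,2\}$, that first takes label 2 at step $(2^n-1)k+2$. Thus $D$ announces the last sweep.

For $n=0$, take two isolated nodes. The node $z$ has cost $k-i$ at label $i\in\{0,\dots,k-1\}$, and $D$ has cost $[D=0]$. The claims are immediate.

The instance $C_{n+1}$ will run $C_n$, reset it to the constant labeling, and run it again. Add nodes
$$A\in\{0,2\},\qquad X\in\{0,1,2\},\qquad Y,R\in\{0,1\},\qquad D'\in\{0,2\},$$
and define
$$\Lambda=7[X=0]+[Y=0]+5[A\ne X]+3[A\ne Y]+2[X\ne R]+[Y\ne R].$$
Its values are as follows.

| $(A,X)$ \ $(Y,R)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $(0,0)$ | 8 | 11 | 11 | 12 |
| $(0,1)$ | 8 | 7 | 11 | 8 |
| $(0,2)$ | 8 | 9 | 11 | 10 |
| $(2,0)$ | 16 | 19 | 16 | 17 |
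| $(2,1)$ | 11 | 10 | 11 | 8 |
| $(2,2)$ | 6 | 7 | 6 | 5 |

Call the nodes of $C_n$ *old*. For an old node $v$, let $d_v\ge1$ be its largest allowed cost plus its weighted degree in $C_n$. Then $\sum_vd_v\le2\|C_n\|$. Set
$$C_{n+1}=40\|C_n\|\,\Lambda+\sum_{v\text{ old}}8d_v\big([v\ne R]+[v=1]\big)+5C_n+\big([A\ne D]+[D'\ne D]+2[D'\ne Y]\big).$$
The last three terms have total norm at most $37\|C_n\|+4\le38\|C_n\|$. Since $\|\Lambda\|=19$, this gives $\|C_{n+1}\|\le800\|C_n\|$. It also shows that every optimal expansion first minimizes $\Lambda$.

Whenever minimizing $\Lambda$ forces $R=1$, the second term is constant. The fourth term lies in $[0,4]$, so the old nodes then make an optimal move for $C_n$, and the fourth term breaks any remaining ties.

Let $T=2^nk$. We follow the state $(A,X,Y,R)$, which starts at $(0,0,0,0)$.

1. *Step 1.* Every 1-expansion keeps $A=0$. The unique minimizer of $\Lambda$ with $A=0$ is $(0,1,0,1)$, so the state moves there, and $C_n$ begins its run.

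2. *Steps $2,\dots,T-1$.* From $(0,1,0,1)$, the only change that does not increase $\Lambda$ is the 2-expansion to $(2,2,0,1)$, which is a tie. Both states have $R=1$, so $C_n$ continues its run. The term $[A\ne D]$ breaks the tie, so the state changes exactly when $D$ does, at step $T-k+2$. The remaining labels $3,\dots,k-1$ of that sweep are forbidden at the new nodes. Throughout, $Y=0$ keeps $D'$ at 0.

3. *Step $T$.* Every 0-expansion keeps $Y=0$. The unique minimizer of $\Lambda$ with $Y=0$ is $(2,2,0,0)$, so the state moves there and $R=0$. Changing an old node $v$ to label 0 now lowers the second term by at least $8d_v$, and it raises the others by at most $5d_v+2$. Hence all old nodes, including $z$, take label 0.

4. *Steps $T+1,\dots,2T-1$.* Step $T+1$ reaches $(2,2,1,1)$, the unique global minimizer of $\Lambda$, and the state stays there. Since $R=1$, the old nodes repeat their run, starting at this step. Since $Y=1$, the term $[D'\ne Y]$ is constant. So $D'$ takes label 2 exactly when $D$ does, at step $2T-k+2$.

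At each of these steps $t$, the optimal expansion is unique and gives $z$ the label $t$. With $D'$ as the new signal node, the induction is complete. ∎
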